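# A ONE-ESTIMATE PROOF OF RECOVERY AND CONVERGENCE FOR THRESHOLDED LANDWEBER ITERATION ON 0–1 SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Wan, Gui and Yang studied thresholded Landweber iteration (TLI) with a normalized sensing dictionary, started at zero, for noiseless signals whose coefficients are $K$ ones and otherwise zeros. Under the cross cumulative coherence condition $\tilde\mu_1(K)+\tilde\mu_1(K-1)<1$, they stated that TLI identifies the correct atoms and that its coefficient error and residual decay geometrically. We prove all three statements, with the same hypotheses and constants, from one entrywise inequality. Its proof is a short induction containing a single estimate. It also shows that the support stays correct after the first iteration, which the original argument uses without checking. Examples show that neither the constant 1 nor the coefficient bound can be improved in general.

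## 1. INTRODUCTION

Thresholded Landweber iteration finds sparse representations in a redundant dictionary by alternating a linear correction with a thresholding step [1, 2]. Its first step is plain thresholding, which has a standard analysis by cumulative coherence [3], [4, Chapter 5]. Schnass and Vandergheynst [5] introduced sensing dictionaries and extended this one-step analysis to them.

Huang, Wan, Gui and Yang [6] used a sensing dictionary at every step of TLI. For noiseless 0–1 signals and zero initialization, they stated three theorems under a cross cumulative coherence condition: identification of the atoms, convergence of the coefficients, and decay of the residual. Their proof treats identification and convergence separately. The identification argument covers only the first step, whereas the convergence argument needs the correct support at every step.

Other analyses of the whole iteration allow arbitrary coefficients but do not contain these theorems. Maleki [7], Zeng, Lin and Xu [8], and Wang et al. [9] use no sensing dictionary and, for hard thresholding, require a mutual coherence below roughly $1/(3K)$. In that setting the condition of [6] already holds when the coherence is below $1/(2K-1)$. Chen, Li, Tian and Zhu [10] obtain a maximum-norm contraction under an $\ell_\infty$ restricted isometry condition of order $2K$. We know of no proof of the full result of [6] other than the original one.

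The purpose of this paper is to prove all three theorems with the effort previously spent on the first step alone. We bound the error in each coefficient *relative to that coefficient*. This one bound expresses both the support and the rate, and the zero initial vector satisfies it trivially. The tools are not new. The comparison of correct with incorrect atoms is that of [3–6], and carrying support and error through a common induction appears in [7, 8]. Our contribution is the reduction to one invariant and one estimate.

Section 2 describes the algorithm. Section 3 proves the inequality and identifies the atoms. Section 4 deduces convergence and compares the proofs. Examples are given in Section 5 and conclusions in Section 6.

## 2. THRESHOLDED LANDWEBER ITERATION WITH A SENSING DICTIONARY

Let $\Phi,\Psi\in\mathbb R^{M\times N}$ be the dictionary and the sensing dictionary, with columns $\phi_i$ and $\psi_i$. Throughout, we assume the normalization

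$$\langle\psi_i,\phi_i\rangle=1,\qquad i=1,\dots,N. \tag{1}$$

This is imposed in [6, Eq. (13)] and used in the proofs there. No other relation between $\Phi$ and $\Psi$ is needed.

Let $1\le K<N$. Given a signal $y$, the algorithm is

$$x^{(0)}=0,\qquad x^{(n+1)}=H_K\left(x^{(n)}+\Psi^T\big(y-\Phi x^{(n)}\big)\right), \tag{2}$$

where $H_K$ sets to zero every entry whose magnitude is below the $K$-th largest magnitude. Classical TLI is the case $\Psi=\Phi$.

The cross cumulative coherence [5] is

$$\tilde\mu_1(k)=\max_{|J|=k}\ \max_{i\notin J}\ \sum_{j\in J}|\langle\psi_i,\phi_j\rangle|, \tag{3}$$

with $\tilde\mu_1(0)=0$. We write

$$\alpha=\tilde\mu_1(K-1),\qquad \beta=\tilde\mu_1(K),$$

and take $\alpha^0=1$ even when $\alpha=0$.

## 3. IDENTIFICATION OF THE ATOMS FROM ONE INEQUALITY

**Theorem 1:** Assume (1). Let $y=\Phi x$, where $x$ equals one on a set $\Lambda$ of size $K$ and zero elsewhere. If

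$$\alpha+\beta<1, \tag{4}$$

then the iterates (2) satisfy

$$\big|x_i-x_i^{(n)}\big|\le\alpha^n x_i\qquad\text{for all } i \text{ and all } n\ge0. \tag{5}$$

In particular, since $\alpha<1$, the support of $x^{(n)}$ is exactly $\Lambda$ for every $n\ge1$.

**Proof:** For $n=0$, (5) is an equality. Suppose it holds for $n$, and let $z=x^{(n)}+\Psi^T\Phi(x-x^{(n)})$ be the next vector to be thresholded. By (1), (5) and (3), in that order,

$$|z_i-x_i|=\Big|\sum_{j\ne i}\langle\psi_i,\phi_j\rangle\big(x_j-x_j^{(n)}\big)\Big|\le\alpha^n\sum_{j\in\Lambda\setminus\{i\}}|\langle\psi_i,\phi_j\rangle|\le\begin{cases}\alpha^{n+1},& i\in\Lambda,\\ \alpha^n\beta,& i\notin\Lambda.\end{cases} \tag{6}$$

Thus $|z_i|\ge1-\alpha>\beta$ on $\Lambda$, while $|z_i|\le\beta$ elsewhere. So $H_K$ keeps the entries on $\Lambda$ and sets the others to zero, and the first case of (6) gives (5) for $n+1$. ∎

This contains Theorem 1 of [6].

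## 4. CONVERGENCE ANALYSIS

Convergence can now be read off from (5). Let $\sigma_{\max}$ be the largest singular value of the submatrix $\Phi_\Lambda$ formed by the correct atoms.

**Theorem 2:** Under the assumptions of Theorem 1, for every $n\ge0$,

$$1-\alpha^n\le x_i^{(n)}\le1+\alpha^n\qquad\text{for } i\in\Lambda, \tag{7}$$

and

$$\big\|y-\Phi x^{(n)}\big\|_2\le\sqrt K\,\sigma_{\max}\,\alpha^n. \tag{8}$$

**Proof:** Inequality (7) is (5) on $\Lambda$. Also by (5), the vector $x-x^{(n)}$ vanishes outside $\Lambda$ and has Euclidean norm at most $\sqrt K\alpha^n$. Multiplying it by $\Phi$ gives (8). ∎

These are Theorems 2 and 3 of [6], so the proof of all three results is complete.

**Comparison with the original proof.** To reach (7), the argument in [6] makes four estimates:

- a lower bound for correct atoms at the first step, Eq. (11) there;
- an upper bound for incorrect atoms at the first step, Eq. (12);
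- an error bound for the first iterate, Eqs. (20)–(21);
- an error bound for the inductive step, Eqs. (22)–(25).

To be complete, it also needs the first two estimates at every later step. All of these are instances of (6). Starting the induction at $n=0$ removes the separate analysis of the first iterate, and the factor $x_i$ in (5) removes the separate claim about the support. For the first step alone, (6) is the classical thresholding estimate and we claim no saving. The saving is that the later steps need no further argument.

**An exact formula.** Since thresholding always retains exactly $\Lambda$, the iteration (2) restricted to $\Lambda$ is linear, and

$$\big(x-x^{(n)}\big)_\Lambda=\big(I-\Psi_\Lambda^T\Phi_\Lambda\big)^n x_\Lambda. \tag{9}$$

This is Jacobi's method for the system $\Psi_\Lambda^T\Phi_\Lambda u=\Psi_\Lambda^Ty$. The first case of (6) is the familiar row-sum bound for that method on a diagonally dominant matrix [11].

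**Other coefficients.** The proof also applies to any real $x$ with support $\Lambda$ that is scaled so that $\|x\|_\infty=1$ and satisfies $\alpha+\beta<m$, where $m=\min_{i\in\Lambda}|x_i|$. Replace the right side of (5) by $\alpha^n$ on $\Lambda$ and by zero elsewhere. This bound holds for $n=0$, estimate (6) is unchanged, and the comparison on $\Lambda$ becomes $|z_i|\ge m-\alpha>\beta$. The support statement and (8) follow as before.

## 5. EXAMPLES

All examples have $\Psi=\Phi$. The first two use the standard regular simplex, that is, unit vectors $v_1,\dots,v_N\in\mathbb R^{N-1}$ with sum zero and pairwise inner products $-1/(N-1)$. With these atoms, or any sign changes of them,

$$\alpha=\frac{K-1}{N-1},\qquad \beta=\frac{K}{N-1}.$$

**The bound (5) is attained.** Take $N>2K$ and $\phi_i=v_i$, so that (4) holds. The matrix $I-\Phi_\Lambda^T\Phi_\Lambda$ has zero diagonal, and all its other entries equal $1/(N-1)$. Hence the all-ones vector is an eigenvector with eigenvalue $\alpha$. By (9), $x^{(n)}=(1-\alpha^n)x$, which gives equality in (5) for all $i$ and $n$.

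**Equality cannot be allowed in (4).** Take $N=2K$, with $\phi_i=v_i$ for $i\le K$ and $\phi_i=-v_i$ for $i>K$. Then $\alpha+\beta=1$ and

$$\phi_1+\dots+\phi_K=\phi_{K+1}+\dots+\phi_{2K}.$$

Two different 0–1 vectors with $K$ ones produce the same signal, so no algorithm recovers both.

**A correct first step does not by itself keep the support correct.** Take $\phi_1=(1,0)^T$, $\phi_2=(4/5,3/5)^T$, $\phi_3=(0,1)^T$ and $x=(1,1,0)^T$. The first two vectors to be thresholded are

$$(9/5,\ 9/5,\ 3/5)^T\qquad\text{and}\qquad(9/25,\ 9/25,\ -12/25)^T.$$

The first step selects the correct atoms, but at the second step the incorrect atom has the largest magnitude. This dictionary violates (4), so it contradicts no theorem of [6]. It shows that the coherence condition has to be used again after the first step, as it is in the proof of Theorem 1.

## 6. CONCLUSIONS

For noiseless 0–1 signals with $K$ ones, a normalized sensing dictionary and zero initialization, the condition $\tilde\mu_1(K)+\tilde\mu_1(K-1)<1$ makes TLI satisfy the entrywise inequality (5). One estimate proves this inequality. The identification, coefficient and residual theorems of [6] follow from it with their original constants.

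## REFERENCES

1. Daubechies, I., M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, Vol. 57, No. 11, 1413–1457, 2004.
2. Blumensath, T. and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, Vol. 14, No. 5, 629–654, 2008.
3. Herrity, K. K., A. C. Gilbert, and J. A. Tropp, "Sparse approximation via iterative thresholding," *Proc. IEEE ICASSP*, Vol. 3, 624–627, 2006.
4. Foucart, S. and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.
5. Schnass, K. and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, Vol. 56, No. 5, 1994–2002, 2008.
6. Huang, A., Q. Wan, G. Gui, and W. Yang, "A thresholded Landweber iteration based on sensing dictionary," *Progress In Electromagnetics Research Letters*, Vol. 8, 73–82, 2009.
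7. Maleki, A., "Coherence analysis of iterative thresholding algorithms," arXiv:0904.1193, 2009.
8. Zeng, J., S. Lin, and Z. Xu, "Sparse solution of underdetermined linear equations via adaptively iterative thresholding," arXiv:1310.3954, 2013.
9. Wang, Y., J. Zeng, Z. Peng, X. Chang, and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," arXiv:1408.6890, 2014.
10. Chen, Z., J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.
11. Varga, R. S., *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.
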